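# Optimal Compression Rates for the Multiscale Support Vector Regression Method on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiscale support vector regression (SVR) on the unit sphere $\mathbb S^n$ when small coefficients are discarded during the computation. Earlier error estimates for this method do not say how many coefficients survive. We bound this number independently of the number of levels. For a target of Besov smoothness $\beta$, a run that keeps $N$ coefficients has $L_q$ error of order $N^{-\beta/n}$, up to a discretization term and the noise level. This holds for every value of the threshold, and the algorithm does not use $\beta$. If the coefficients are rounded, the same estimate holds with $N$ equal to the number of stored bits. The analysis also covers targets with jumps. Matching lower bounds are given for every term. They show, in addition, that an earlier estimate which is linear in the threshold needs to be corrected.

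**Keywords:** multiscale, support vector regression, unit sphere, data compression, $N$-term approximation

## 1. Introduction

Global measurements in geophysics and astronomy are often scattered, noisy and very numerous. Compactly supported spherical basis functions (SBFs) can fit such data without a mesh, but a single support radius cannot give both high accuracy and sparse, well-conditioned matrices. The multiscale scheme of Floater and Iske (1996) therefore corrects the residual repeatedly, with denser points and smaller supports. Its convergence was proved by Le Gia et al. (2010) on the sphere and by Wendland (2010) on bounded domains. Le Gia et al. (2012) treated targets outside the native space.

For noisy data, Xu et al. (2015) replaced interpolation on each level by SVR. To save storage, Le Gia and Wendland (2014) proposed to discard small coefficients, either at the end or dynamically, that is, before the next residual is formed. Zhong et al. (2019) combined SVR with dynamic discarding on the sphere. Let $H^\sigma(\mathbb S^n)$ be the native space, $\mu$ the refinement ratio, $\eta_j$ the support radii and $\delta$ a common noise level. For thresholds proportional to $\tau\eta_j^{n/2}$, their main estimate (Theorem 7 and Remark 8) reads
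$$
\|f-\tilde f_k\|_{L_2}\le \alpha^k\|f\|_{\Phi_1}+\frac{1-\alpha^k}{1-\alpha}(C\delta+\tau),\qquad \alpha=C\mu^\sigma<1. \tag{1}
$$
It contains no information on the size of the compressed representation.

Recent work has concentrated on selecting points before or during the solve. Lot and Rieger (2026) remove sites near which the residual is small. Kempf (2026) sharpens the contraction factor and proves convergence of a residual-driven selection, up to the thresholds. Avesani et al. (2026) choose the centres greedily and bound their number. In another direction, the best $N$-term order $N^{-\beta/n}$ on Besov classes is known for wavelets (DeVore et al., 1992), for spherical needlets (Narcowich et al., 2006) and for several kernels (DeVore and Ron, 2010; Hangelbroek and Ron, 2010; Ivanov and Petrushev, 2020). Optimal wavelet encoders were built by Cohen et al. (2001). These constructions start from a wavelet or frame expansion of the target. To our knowledge, neither the $N$-term order on Besov classes nor the optimal bit rate has been proved for a residual correction scheme with scaled kernels.

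In this paper we prove both for the algorithm of Zhong et al. (2019), which needs no modification when $q=2$. If the algorithm keeps $N$ coefficients and the finest mesh norm is $h_k$, then
$$
\|f-\tilde f_k\|_{L_q}\le C\|f\|_{\mathcal A_p^\beta}\big((1+N)^{-\beta/n}+h_k^{\beta_*}\big)+C\delta. \tag{2}
$$
The class $\mathcal A_p^\beta$ contains the Besov space $B^\beta_{p,\infty}$ when $\beta>n/p$, and it contains functions with jumps when $\beta\le1/p$. The exponent $\beta_*$ equals $\beta$ when $p=q$. We also bound $N$ and the error in terms of $\tau$, and we show that no term in (2) can be improved. On the unit ball of $H^\sigma$, the thresholds in (1) cause a worst-case error of exact order $\tau^{2\sigma/(2\sigma+n)}$. Hence the term $\tau$ in (1) cannot be correct as stated. As in (1), we assume that $\mu$ is sufficiently small.

The main difficulty is feedback. A discarded term stays in the residual and may create large coefficients on later levels. We show, at each point of the sphere, that this effect grows per level by at most a factor independent of $\mu$ and of the overlap of the supports. The thresholds grow faster, so the effect falls below them after a bounded number of levels. The proof uses the frequency splitting of Le Gia et al. (2010), a duality argument in the spirit of Schaback (1999), and the commutator method of Beals (1977) and Jaffard (1990). The final summation over levels is the usual one from wavelet compression.

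Section 2 collects the preliminaries and Section 3 states the algorithm. Section 4 proves local estimates for smooth functions. Section 5 applies them to rough targets and contains the main result, Theorem 12. Section 6 gives the lower bounds and an example.

## 2. Preliminaries

The numbers $n,\sigma,c,\rho,T,\beta,p,q$ and the function $W$ introduced below are fixed. The letter $K$ and the symbols $\lesssim$, $\asymp$ refer to constants that depend only on these and on displayed orders of smoothness or decay. In particular, *they do not depend on the refinement ratio $\mu$ or on the overlap parameter $\nu$*. Constants $C$ may also depend on $\mu$ and $\nu$. In Lemma 9(c), Theorem 12 and Section 6 they may further depend on the first radius $\eta_1$. No constant depends on the level, the target, $\delta$ or $\tau$.

### 2.1 Polynomials and smoothness classes on the unit sphere

Write $\mathbb S=\mathbb S^n\subset\mathbb R^{n+1}$ and $B(z,\eta)=\{x\in\mathbb S:|x-z|<\eta\}$. We denote the $L_p(\mathbb S)$ quasi-norm by $\|\cdot\|_p$ and the supremum norm by $\|\cdot\|_\infty$. Let $\Pi_l$ be the projection onto the spherical harmonics of degree $l$, and let $\mathbb P_L$ be the spherical polynomials of degree at most $L$.

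We use two standard facts, valid for $L\ge1$ (see Narcowich et al., 2006; Dai and Xu, 2013, Chapters 2 and 5). First, there is a kernel $\Lambda_L$ with $\Lambda_L(\cdot,y)\in\mathbb P_{2L}$ whose integral operator reproduces $\mathbb P_L$, and for every $m$
$$
|\Lambda_L(x,y)|\lesssim L^n(1+L|x-y|)^{-m}. \tag{3}
$$
Second, for $0<p<\infty$ and $\lambda>n/p$,
$$
\Big\|\sup_{x\in\mathbb S}|g(x)|(1+L|x-\cdot|)^{-\lambda}\Big\|_p\lesssim\|g\|_p,\qquad g\in\mathbb P_L. \tag{4}
$$

Since the data are point values, we measure smoothness through local suprema, in the manner of Sendov and Popov (1988). Put $u^*_\eta(z)=\sup_{B(z,\eta)}|u|$. Let $\mathcal A^\beta_p$ consist of the bounded Borel functions for which
$$
\|f\|_{\mathcal A^\beta_p}:=\|f\|_\infty+\sup_{0<\eta\le1}\ \eta^{-\beta}\inf_{g\in\mathbb P_{1/\eta}}\|(f-g)^*_\eta\|_p<\infty .
$$

**Lemma 1** *If $\beta>n/p$, then $B^\beta_{p,\infty}(\mathbb S)$ is continuously embedded in $\mathcal A^\beta_p$. In particular, $H^\beta(\mathbb S)\subset\mathcal A_2^\beta$ for $\beta>n/2$.*

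**Proof** A function of Besov quasi-norm one has a Littlewood–Paley decomposition $f=\sum_{i\ge0}g_i$ with $g_i\in\mathbb P_{2^i}$ and $\|g_i\|_p\lesssim2^{-i\beta}$. Choose $n/p<\lambda<\beta$. By (4),
$$\|(g_i)^*_\eta\|_p\lesssim(1+2^i\eta)^\lambda2^{-i\beta}.$$
The case $\eta=1$ gives $\|g_i\|_\infty\lesssim2^{i(\lambda-\beta)}$, so the series converges uniformly and $\|f\|_\infty\lesssim1$. Summing over $2^i>1/\eta$, with $p$-th powers if $p<1$, bounds the tail by $K\eta^\beta$. ∎

### 2.2 Scaled kernels and Sobolev norms

Let $W$ be continuous on $[0,\infty)$ and zero on $[1,\infty)$. Put $\Phi_\eta(x,y)=\eta^{-n}W(|x-y|/\eta)$. We assume that, for some $\sigma>n/2$, the Fourier symbols of these kernels satisfy
$$
\hat\phi_\eta(l)\asymp(1+\eta l)^{-2\sigma},\qquad l\ge0,\quad 0<\eta\le1. \tag{5}
$$
This holds for Wendland functions (Le Gia et al., 2010). The native norm is given by $\|u\|_{\Phi_\eta}^2=\sum_l\|\Pi_lu\|_2^2/\hat\phi_\eta(l)$.

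For a positive sequence $\omega$, let $\|u\|_\omega^2=\sum_l\omega(l)^2\|\Pi_lu\|_2^2$. We write $\|u\|_{s,h}$ when $\omega(l)=(1+hl)^s$, so that $\|u\|_{H^s}=\|u\|_{s,1}$. For $0<h\le1$,
$$
\|u\|_\infty\lesssim h^{-n/2}\|u\|_{s,h}\quad(s>n/2),\qquad
\|u\|_{s,h}\lesssim\sum_{|\alpha|\le2m}h^{|\alpha|}\|\partial^\alpha u\|_2\quad(s\le2m). \tag{6}
$$
The first bound follows from the addition theorem and the Cauchy–Schwarz inequality. In the second, $u$ is smooth on $\mathbb R^{n+1}$, and the bound follows from $\|u\|_{2m,h}\lesssim\|(1-h^2\Delta_{\mathbb S})^mu\|_2$.

Fix an integer $m_0\ge3\sigma$. Call $\omega$ *$\eta$-moderate* if $\omega(l)\le(1+\eta|l-l'|)^{m_0}\omega(l')$ for all $l,l'$. For a smooth function $\psi$ on $\mathbb R^{n+1}$, put
$$|\psi|_\eta=\max_{|\alpha|\le m_0+1}\eta^{|\alpha|}\sup_{\mathbb R^{n+1}}|\partial^\alpha\psi|.$$

**Lemma 2** *Let $\omega$ be $\eta$-moderate, $0<\eta\le1$, and let $g\in\mathbb P_L$, $L\ge1$. Then*
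$$
\|gu\|_\omega\lesssim(1+\eta L)^{m_0}\|g\|_\infty\|u\|_\omega,\qquad \|\psi u\|_\omega\lesssim|\psi|_\eta\|u\|_\omega .
$$
*Both bounds remain valid, with the same constants, if $g$ and $\psi$ take values in a Hilbert space.*

**Proof** Multiplication by $g$ does not couple degrees that differ by more than $L$. Split $u=\sum_iu_i$ according to the blocks $iL\le l<(i+1)L$. Then $gu_i$ lives on three adjacent blocks. On these, $\omega$ is at most $(1+2\eta L)^{m_0}$ times its minimum on block $i$. Hence
$$\|gu\|_\omega^2\le3\sum_i\|gu_i\|_\omega^2\le3(1+2\eta L)^{2m_0}\|g\|_\infty^2\|u\|_\omega^2 .$$

Jackson's theorem on $[-1,1]^{n+1}$ gives $\psi_i\in\mathbb P_{2^i/\eta}$ with $\|\psi-\psi_i\|_\infty\lesssim2^{-i(m_0+1)}|\psi|_\eta$. The approximants can be chosen to depend linearly on $\psi$, so testing against unit vectors gives the same bound for Hilbert space values. Now apply the first estimate to each term of $\psi=\psi_0+\sum_{i\ge1}(\psi_i-\psi_{i-1})$. ∎

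### 2.3 Interpolation and the SVR method

Let $X\subset\mathbb S$ have $M$ points. Write $\Phi$ both for $\Phi_\eta$ and for its integral operator. We identify $a\in\mathbb R^X$ with the measure that has mass $a_x$ at $x$, so that $\Phi a=\sum_xa_x\Phi(\cdot,x)$. With $A=(\Phi(x,y))_{x,y\in X}$, define
$$Qu=A^{-1}(u|_X),\qquad Pu=\Phi Qu .$$
Thus $P$ is the interpolation operator. On the native space it is an orthogonal projection.

Let $|v|_\varepsilon=\max\{|v|-\varepsilon,0\}$ be Vapnik's loss. For data $y\in\mathbb R^X$ and parameters $\varepsilon\ge0$, $\gamma>0$, the SVR solution is the unique minimizer over $H^\sigma$ of
$$
\frac1M\sum_{x\in X}|y_x-s(x)|_\varepsilon+\gamma\|s\|_\Phi^2 . \tag{7}
$$
We need the following standard exact penalty property.

**Lemma 3** *Let $a$ minimize $\frac12a^TAa-y^Ta+\varepsilon\|a\|_{\ell_1}$, and put $s=\Phi a$. Then $|y-s|\le\varepsilon$ on $X$. If $2\gamma M\|a\|_{\ell_\infty}\le1$, then $s$ minimizes (7).*

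**Proof** The optimality conditions for $a$ state that $|y_x-s(x)|\le\varepsilon$, with $y_x-s(x)=\varepsilon\operatorname{sgn}a_x$ whenever $a_x\ne0$. Under the extra hypothesis, $2\gamma Ma_x$ is therefore a subgradient of $|\cdot|_\varepsilon$ at $y_x-s(x)$. Hence $2\gamma s-M^{-1}\sum_x2\gamma Ma_x\Phi(\cdot,x)=0$ is a subgradient of (7) at $s$. ∎

## 3. The multiscale SVR method on $\mathbb S^n$

### 3.1 The underlying multiscale method

Let $X_1,X_2,\dots$ be finite subsets of $\mathbb S$, not necessarily nested, with $M_j$ points and mesh norms $h_j$. Given radii $\eta_j$, write $\Phi_j=\Phi_{\eta_j}$ and let $P_j$ be the corresponding interpolation operator on $X_j$. Multiscale interpolation of exact data is defined by
$$
f_0=0,\qquad f_j=f_{j-1}+P_je_{j-1},\qquad e_j=f-f_j .
$$
We use this sequence only for comparison. It is never computed.

### 3.2 The algorithm with data compression

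**Algorithm 1** (Zhong et al., 2019). The input consists of noisy values $f^\delta$ on $X_1,\dots,X_k$. Set $\tilde f_0=0$. For $j=1,\dots,k$:

1. Compute the minimizer $s_j=\sum_{x\in X_j}a_{jx}\Phi_j(\cdot,x)$ of (7) for the data $(f^\delta-\tilde f_{j-1})|_{X_j}$ and the parameters $\varepsilon_j,\gamma_j$.
2. Put $\tilde a_{jx}=0$ if $|a_{jx}|\le\tau_j$. Otherwise the coefficient is *retained*, and $\tilde a_{jx}=a_{jx}$.
3. Put $\tilde s_j=\sum_x\tilde a_{jx}\Phi_j(\cdot,x)$ and $\tilde f_j=\tilde f_{j-1}+\tilde s_j$.

We also consider a *rounded version*, in which each retained coefficient is replaced in step 2 by a nearest integer multiple of $\tau_j$. Both versions satisfy
$$
|a_{jx}-\tilde a_{jx}|\le\min\{|a_{jx}|,\tau_j\}, \tag{8}
$$
and all results below apply to both. Let $N_j$ be the number of coefficients retained on level $j$, and let $N=N_1+\dots+N_k$.

## 4. Local multiscale analysis for smooth functions on $\mathbb S^n$

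We start from a known consequence of the sampling inequality.

**Lemma 4** (see Le Gia et al., 2006, 2010) *If $X$ has sufficiently small mesh norm $h$ and $v\in H^\sigma$ vanishes on $X$, then $\|v\|_2\le K_0h^\sigma\|v\|_{H^\sigma}$.*

The following hypotheses are in force for the rest of the paper.

**Assumption 5**

- **A1** There are $c\in(0,1]$ and $\rho\ge1$ such that $c\mu h_j\le h_{j+1}\le\mu h_j$, and $|x-y|\ge h_j/\rho$ for distinct $x,y\in X_j$.
- **A2** The target $f$ is a bounded Borel function, and $|f^\delta-f|\le\delta$ on every $X_j$.
- **A3** The kernels satisfy (5), and $\eta_j=\nu h_j$, where $T/\mu\le\nu\le1/h_1$ for a fixed $T>0$.
- **A4** The exponents satisfy
$$0<p\le q<\infty,\qquad \frac np-\frac nq<\beta<2\sigma-n+\frac{n}{\max\{p,2\}}.$$
- **A5** We have $\mu\le\mu_0$, where $\mu_0>0$ is sufficiently small and depends only on $n,\sigma,W,c,\rho,T,\beta,p,q$.

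To begin with, take $\mu_0\le\min\{1/2,T\}$ so small that Lemma 4 applies for $h\le\mu_0/T$. Then $\nu\ge1$, and Lemma 4 applies on every level. The remaining restrictions on $\mu_0$ are made in (14) and in the proof of Theorem 10.

By A4 we can fix $\kappa\in(n/2,\sigma]$ such that
$$t:=2\sigma-\kappa\qquad\text{satisfies}\qquad t_p:=t-n\big(\tfrac12-\tfrac1p\big)_+>\beta .$$
Note that $t\ge\sigma>n/2$. On level $j$ we use the norms
$$
\|u\|_{Y_j}=\|u\|_{\omega_j},\quad \omega_j(l)=\frac{(1+\eta_jl)^{2\sigma}}{(1+h_jl)^{\kappa}},\qquad \|v\|_{Z_j}=\|v\|_{-\kappa,h_j}.
$$
Both weights are $\eta_j$-moderate. The norm $\|\cdot\|_{Y_j}$ is finite exactly on $H^t$, and
$$\|u\|_{t,\eta_j}\le\|u\|_{Y_j}\le\|u\|_{2\sigma,\eta_j},\qquad\|\Phi_jv\|_{Y_j}\asymp\|v\|_{Z_j}.$$
Since $\kappa>n/2$, each $\Phi_j(\cdot,x)$ belongs to $H^t$. In Lemmas 6 and 7 the level is fixed and its index is omitted.

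**Lemma 6** *For $a\in\mathbb R^X$ and $u,v\in H^t$:*

*(a) $\|a\|_Z\asymp\|a\|_{-\sigma,h}\asymp h^{-n/2}\|a\|_{\ell_2}$.*

*(b) $\|Qu\|_Z\lesssim\|u\|_Y$.*

*(c) If $v|_X=0$, then $\|v\|_2\lesssim\nu^{-2\sigma}\|v\|_Y$.*

**Proof** (a) Fix a smooth $\chi:\mathbb R^{n+1}\to[0,1]$ that equals $1$ for $|x|\le1/4$ and is supported in $|x|<1/2$. The functions $\chi_x=\chi(\rho(\cdot-x)/h)$, $x\in X$, have disjoint supports. Put $Ea=\sum_xa_x\chi_x$. By (6),
$$
\|Ea\|_{2\sigma,h}\lesssim h^{n/2}\|a\|_{\ell_2}. \tag{9}
$$
Pairing $a$ with $Ea$ gives $h^{-n/2}\|a\|_{\ell_2}\lesssim\|a\|_{-\sigma,h}\le\|a\|_Z$. Next apply (6), and then Lemma 2 at scale $h$ to the $\ell_2(X)$-valued function $(\chi_x)_x$. This yields
$$h^n\sum_x|g(x)|^2\lesssim\sum_x\|\chi_xg\|_{\kappa,h}^2\lesssim\|g\|_{\kappa,h}^2 .$$
By duality, $\|a\|_Z\lesssim h^{-n/2}\|a\|_{\ell_2}$.

(b) Let $g\in H^\sigma$. By Lemma 4, the inequalities $\eta(1+l)\le1+\eta l\le\nu(1+hl)$ and the orthogonality of $P$,
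$$
\|g-Pg\|_{\sigma,h}\lesssim h^\sigma\|g-Pg\|_{H^\sigma}\le\nu^{-\sigma}\|g-Pg\|_{\sigma,\eta}\lesssim\nu^{-\sigma}\|g\|_{\sigma,\eta}\le\|g\|_{\sigma,h}.
$$
Therefore
$$|\langle Qu,g\rangle|=|(u,Pg)_\Phi|\lesssim\|u\|_Y\|Pg\|_{\kappa,h}\lesssim\|u\|_Y\|g\|_{\sigma,h}.$$
So $\|Qu\|_{-\sigma,h}\lesssim\|u\|_Y$, and (a) gives the claim.

(c) In Lemma 4, the degrees with $K_0(h(1+l))^\sigma\le1/2$ contribute at most $\frac12\|v\|_2$ to the right side and can be absorbed. For all other degrees we have $1+hl\lesssim h(1+l)$. There the weight of $Y$ is at least
$$(\nu h(1+l))^{2\sigma}(1+hl)^{-\sigma}\gtrsim\nu^{2\sigma}(h(1+l))^\sigma .\qquad∎$$

We now localize these estimates. Fix an integer $b>n\max\{1,1/p\}$. For $z\in\mathbb S$ put
$$
w_{j,z}(x)=\big(1+|x-z|^2/\eta_j^2\big)^{-b},\qquad [u]_j(z)=\eta_j^{-n/2}\|w_{j,z}u\|_{Y_j}.
$$
On each level the weights satisfy
$$|\partial^\alpha w_z^{\pm1}|\lesssim\eta^{-|\alpha|}w_z^{\pm1},\qquad w_z(x)w_y(x)\lesssim w_z(y),\qquad \sum_{x\in X}w_z(x)\le C,$$
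and $w_y\asymp w_z$ if $|y-z|\le\eta$.

**Lemma 7** *Let $z\in\mathbb S$, $u\in H^t$ and $a\in\mathbb R^X$.*

*(a) $|u(z)|\lesssim[u](z)$, and $[u](y)\lesssim[u](z)$ if $|y-z|\le\eta$.*

*(b) $[\Phi a](z)\asymp(\eta h)^{-n/2}\|w_za\|_{\ell_2}$ and $[Pu](z)\lesssim[u](z)$.*

*(c) $[P\xi](z)\le C\max_Xw_z^{1/2}|\xi|$ for every function $\xi$ on $X$.*

*(d) $[g](z)\lesssim\sup_{\mathbb S}w_z^{1/2}|g|$ for every $g\in\mathbb P_{1/\eta}$.*

**Proof** Part (a) follows from (6) and from Lemma 2 with $\psi=w_y/w_z$.

(b) For an operator $S$, define $D_iS=\eta^{-1}(Sx_i-x_iS)$, where $x_i$ denotes multiplication by the $i$-th coordinate. The $D_i$ commute and obey the product rule. The operator $D^\alpha\Phi$ has kernel $\Phi(x,y)((y-x)/\eta)^\alpha$, which vanishes for $|x-y|\ge\eta$.

On the unit ball, write $v^\alpha=\int\zeta(\xi)e^{\mathrm i\xi\cdot v}d\xi$ with a Schwartz function $\zeta$. With $\psi_\xi(x)=e^{\mathrm i\xi\cdot x/\eta}$ we obtain
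$$D^\alpha\Phi=\int\zeta(\xi)\,\psi_{-\xi}\,\Phi\,\psi_\xi\,d\xi .$$
Since $|\psi_\xi|_\eta\le(1+|\xi|)^{m_0+1}$, Lemma 2 gives $\|D^\alpha\Phi\|_{Z\to Y}\lesssim1$.

Multiplication by $x_i$ commutes with restriction to $X$. The formula for the commutator with $A^{-1}$ therefore gives $D_iQ=-Q(D_i\Phi)Q$. By Lemma 6(b), the product rule and induction, $\|D^\alpha Q\|_{Y\to Z}\lesssim1$.

The function $\pi=1/w_z$ is a polynomial of degree $2b$. For $S=\Phi$ and $S=Q$, Taylor's formula gives
$$
w_zS\pi=\sum_{|\alpha|\le2b}\frac{\eta^{|\alpha|}w_z\,\partial^\alpha\pi}{\alpha!}\,D^\alpha S .
$$
Each multiplier $\psi$ in this sum has $|\psi|_\eta\lesssim1$. Hence
$$\|w_z\Phi a\|_Y\lesssim\|w_za\|_Z,\qquad\|w_zQu\|_Z\lesssim\|w_zu\|_Y .$$
Both claims follow from $Q\Phi a=a$, $P=\Phi Q$ and Lemma 6(a).

(c) The function $u=w_z^{-1}E(w_z\xi)$ equals $\xi$ on $X$. By (b) and (9), $[P\xi](z)\lesssim[u](z)\le C\|w_z\xi\|_{\ell_2}$. Now use $\sum_Xw_z\le C$.

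(d) Let $L=1/\eta$. The polynomial $\Lambda_L(\cdot,y)/w_y$ has degree at most $2L+2b$. By (3) its $L_2$ norm is $\lesssim\eta^{-n/2}$, and hence so is its $Y$ norm. Since $|w_zw_y|_\eta\lesssim w_z(y)$, Lemma 2 gives $\|w_z\Lambda_L(\cdot,y)\|_Y\lesssim\eta^{-n/2}w_z(y)$. The reproducing formula yields
$$[g](z)\lesssim\eta^{-n}\int_{\mathbb S}w_z(y)|g(y)|\,dy .$$
This proves (d), because $b>n$. ∎

Parts (b) and (c), with $z$ running through $X_j$, show that
$$
\|a\|_{\ell_\infty}\le C\eta_j^n\max_{X_j}|\Phi_ja|. \tag{10}
$$

The next lemma compares consecutive levels. It is essential that no negative power of $\mu$ appears in part (a).

**Lemma 8** *Let $u,v\in H^t$ with $v|_{X_j}=0$. Then:*

*(a) $[u]_{j+1}\lesssim[u]_j$ on $\mathbb S$.*

*(b) $[v]_{j+1}\lesssim\mu^{t-n/2}[v]_j$ on $\mathbb S$, and $\|[v]_{j+1}\|_p\lesssim\mu^{t_p}\|[v]_j\|_p$.*

**Proof** Put $\lambda=h_{j+1}/h_j\asymp\mu$. Since $1+\lambda h_jl\ge\lambda(1+h_jl)$,
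$$
\omega_{j+1}(l)\le4^\sigma\ \text{ if }\eta_{j+1}l\le1,\qquad \omega_{j+1}(l)\le4^\sigma\lambda^t\omega_j(l)\ \text{ otherwise}. \tag{11}
$$
With $\vartheta_z(x)=(1+|x-z|^2/\eta_{j+1}^2)^{-1}$ we also have
$$
w_{j+1,z}/w_{j,z}=\big(\lambda^2+(1-\lambda^2)\vartheta_z\big)^b . \tag{12}
$$

(a) Normalize so that $[u]_j(z)=1$. Write $w_{j,z}u=U_0+U_1$, where $U_0$ is the projection onto $\mathbb P_{1/\eta_{j+1}}$. By (6) and (11),
$$
\|U_0\|_\infty\lesssim1,\qquad\|U_0\|_{Y_{j+1}}\lesssim\eta_j^{n/2},\qquad\|U_1\|_{Y_{j+1}}\lesssim\lambda^t\eta_j^{n/2}\le\eta_{j+1}^{n/2}.
$$
Expand (12) by the binomial theorem as $\psi'+\psi''$, where $\psi'$ contains the powers $\vartheta_z^i$ with $i\ge b/2$. Then $|\psi'|_{\eta_{j+1}}\lesssim1$ and $|\psi''|_{\eta_{j+1}}\lesssim\lambda^b\le\lambda^{n/2}$. By (6), $\|\psi'\|_{Y_{j+1}}\lesssim\eta_{j+1}^{n/2}$. We apply Lemma 2, treating $U_0$ as the multiplier in the product $\psi'U_0$:
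$$
\|w_{j+1,z}u\|_{Y_{j+1}}\lesssim\|U_0\|_\infty\|\psi'\|_{Y_{j+1}}+\lambda^{n/2}\|U_0\|_{Y_{j+1}}+\|U_1\|_{Y_{j+1}}\lesssim\eta_{j+1}^{n/2}.
$$

(b) The function $w_{j,z}v$ vanishes on $X_j$. By (11), Lemma 6(c) and $\nu\ge T/\mu$,
$$
\|w_{j,z}v\|_{Y_{j+1}}\lesssim(\nu^{-2\sigma}+\mu^t)\|w_{j,z}v\|_{Y_j}\lesssim\mu^t\eta_j^{n/2}[v]_j(z). \tag{13}
$$
For $y\in B:=B(z,\eta_j)$ put $\psi_y=w_{j+1,y}/w_{j,z}$. From $w_{j,z}\asymp w_{j,y}$ and (12),
$$\eta_{j+1}^{|\alpha|}|\partial^\alpha\psi_y|\lesssim\psi_y\lesssim\lambda^{2b}+w_{j+1,y}.$$
Thus $|\psi_y|_{\eta_{j+1}}\lesssim1$. Integrating the square of this bound in $y$, we see that the $L_2(B)$-valued function $\psi=(\psi_y)_{y\in B}$ has $|\psi|_{\eta_{j+1}}\lesssim\eta_{j+1}^{n/2}$. Lemma 2 and (13) now give
$$
\sup_B[v]_{j+1}\lesssim\mu^{t-n/2}[v]_j(z),\qquad\frac1{|B|}\int_B[v]_{j+1}^2\lesssim\mu^{2t}[v]_j(z)^2 .
$$
The first bound contains the pointwise claim. We also get
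$$\frac1{|B|}\int_B[v]_{j+1}^p\lesssim\mu^{pt_p}[v]_j(z)^p,$$
by Hölder's inequality if $p\le2$ and by combining the two bounds if $p>2$. Integration over $z$ finishes the proof. ∎

Apply Lemma 8(b) to $v=u-P_ju$ and use Lemma 7(b). Since $t>n/2$ and $t_p>\beta$, we can choose $\mu_0$ so small that, for all $u\in H^t$ and all $j$,
$$
[u-P_ju]_{j+1}\le\tfrac12[u]_j\ \text{ on }\mathbb S,\qquad 2^{1/p}\big\|[u-P_ju]_{j+1}\big\|_p\le\tfrac12(c\mu)^\beta\big\|[u]_j\big\|_p . \tag{14}
$$

## 5. Multiscale analysis with data compression for rough functions on $\mathbb S^n$

The target need not belong to $H^t$, so we compare it with polynomials. For any choice of $g_j\in\mathbb P_{1/\eta_j}$, define
$$
R_j(z)=\sup_{\mathbb S}w_{j,z}^{1/2}|f-g_j|,\qquad u_j=g_j-f_{j-1}\in H^t,\qquad G_j=R_j+[u_j]_j .
$$
These functions do not depend on the noise or on the thresholds. We also put
$$
\frac1r=\frac\beta n+\frac1q,\qquad\beta_*=\max\Big\{\beta-\frac np+\frac nq,\ \frac{\beta p}q\Big\}.
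$$
By A4, $r<p\le q$.

**Lemma 9** *(a) For every choice of the $g_j$, we have $|e_{j-1}|+|e_j|+[P_je_{j-1}]_j\le CG_j$ on $\mathbb S$.*

*(b) If all $g_j=0$, then $G_j\le C\|f\|_\infty$.*

*(c) If $F=\|f\|_{\mathcal A_p^\beta}<\infty$, the $g_j$ can be chosen so that $\|G_j\|_p\le CF\eta_j^\beta$ for all $j$. Moreover, $\|e_k\|_q\le CFh_k^{\beta_*}$.*

**Proof** Since $e_{j-1}=(f-g_j)+u_j$ and $e_j=e_{j-1}-P_je_{j-1}$, part (a) follows from Lemma 7. Next,
$$u_{j+1}=(u_j-P_ju_j)-P_j(f-g_j)+(g_{j+1}-g_j).$$
Lemma 7(c), (d), Lemma 8(a) and $w_{j+1,z}\le w_{j,z}$ give
$$
[u_{j+1}]_{j+1}\le[u_j-P_ju_j]_{j+1}+C(R_j+R_{j+1}). \tag{15}
$$
If all $g_j=0$, then $u_1=0$ and $R_j\le\|f\|_\infty$. So (b) follows from (15) and the first part of (14).

For (c), choose $g_j$ with $\|(f-g_j)^*_{\eta_j}\|_p\le2F\eta_j^\beta$. For $y\in B(x,\eta_j)$ we have $|(f-g_j)(x)|\le(f-g_j)^*_{\eta_j}(y)$ and $w_{j,z}(x)\asymp w_{j,z}(y)$. Averaging over $y$ gives
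$$R_j(z)^p\lesssim\eta_j^{-n}\int_{\mathbb S}w_{j,z}(y)^{p/2}\,(f-g_j)^*_{\eta_j}(y)^p\,dy .$$
Since $bp>n$, integration in $z$ yields $\|R_j\|_p\lesssim F\eta_j^\beta$.

Put $U_j=\eta_j^{-\beta}\|[u_j]_j\|_p$. Lemma 7(d) gives $[u_1]_1\lesssim R_1+F$, so $U_1\le CF$. By (15), the quasi-triangle inequality and the second part of (14), $U_{j+1}\le\frac12U_j+CF$. This proves the bound on $\|G_j\|_p$.

Finally, $G_k(y)\asymp G_k(z)$ for $|y-z|\le\eta_k$, so $\|G_k\|_\infty\lesssim\eta_k^{-n/p}\|G_k\|_p$. Using (a) for both choices of the $g_j$, we get
$$\|e_k\|_p\le CF\eta_k^\beta,\qquad\|e_k\|_\infty\le CF\min\{1,\eta_k^{\beta-n/p}\}.$$
Now use $\|e_k\|_q\le\|e_k\|_p^{p/q}\|e_k\|_\infty^{1-p/q}$. ∎

From now on the thresholds are
$$
\tau_j=\tau\eta_j^{\,n-n/q},\qquad\tau>0. \tag{16}
$$
For $q=2$ these are the thresholds in (1). We write $\theta_j=\eta_j^{-n}\tau_j=\tau\eta_j^{-n/q}$, so that
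$$(c\mu)^{n/q}\theta_{j+1}\le\theta_j\le\mu^{n/q}\theta_{j+1}.$$
We first analyse runs that satisfy
$$
|f^\delta-\tilde f_{j-1}-s_j|\le\delta\quad\text{on }X_j,\qquad j=1,\dots,k. \tag{17}
$$
Lemma 11 will show that SVR has this property.

**Theorem 10** *Let Assumption 5, (16) and (17) hold. There are an integer $k_0$ and a constant $C_*\ge1$, with the same dependence as $C$, such that the following holds for every choice of the $g_j$. Put*
$$\bar G_j=\max_{\max\{1,j-k_0\}\le i\le j}G_i,\qquad\Omega_j=\{z\in\mathbb S:\theta_j<2C_*\bar G_j(z)\}.$$
*If $a_{jx}$ is retained, then*
$$
\theta_j<\eta_j^{-n}|a_{jx}|\le C_*\big(\bar G_j(z)+\delta\big)\qquad\text{for all }z\in B(x,\eta_j). \tag{18}
$$
*Moreover, everywhere on $\mathbb S$,*
$$
|f-\tilde f_k|\le|e_k|+C\Big(\delta+\min\{\|f\|_\infty,\theta_1\}+\max_{j\le k}\theta_j\mathbf 1_{\Omega_j}\Big). \tag{19}
$$

**Proof** Put $v_j=f_j-\tilde f_j\in H^t$ and $d_j=s_j-\tilde s_j$. By (17) there are functions $\xi_j$ on $X_j$ with $|\xi_j|\le2\delta$ such that
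$$
s_j=P_j(e_{j-1}+v_{j-1}+\xi_j),\qquad v_j=(v_{j-1}-P_jv_{j-1})-P_j\xi_j+d_j .
$$
Fix $z\in\mathbb S$, evaluate all local quantities at $z$, and write $V_j=[v_{j-1}]_j$. Then $V_1=0$. Lemma 7, Lemma 8(a) and (14) give
$$
[s_j]_j\le KV_j+C(G_j+\delta),\qquad V_{j+1}\le\tfrac12V_j+C\delta+K[d_j]_j . \tag{20}
$$

By (8) and the equivalence in Lemma 7(b), the discarded part satisfies both $[d_j]_j\le C\theta_j$ and $[d_j]_j\le K[s_j]_j$. Insert each bound into (20). As $\theta_j$ increases with $j$, we obtain
$$
V_{j+1}\le C(\theta_j+\delta),\qquad V_{j+1}\le K_1V_j+C(G_j+\delta). \tag{21}
$$
Here $K_1\ge1$ is independent of $\mu$ and $\nu$. Our last restriction on $\mu_0$ is $K_1\mu_0^{n/q}\le1/2$.

Let $m\ge1$. If $j>m$, iterate the second inequality in (21) from level $j-m$ to level $j$. The first inequality bounds the initial term:
$$K_1^mV_{j-m}\le CK_1^m(\theta_{j-m}+\delta)\le C2^{-m}\theta_j+CK_1^m\delta .$$
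If $j\le m$, iterate from $V_1=0$ instead. In both cases, Lemma 7(b) and (20) show that, for $x\in X_j\cap B(z,\eta_j)$,
$$
\eta_j^{-n}|a_{jx}|\le K[s_j]_j\le C'2^{-m}\theta_j+C_m\Big(\max_{\max\{1,j-m\}\le i\le j}G_i+\delta\Big),
$$
where $C'$ is independent of $m$. Choose $m=k_0$ with $C'2^{-k_0}\le1/2$. For a retained coefficient, the first term on the right is less than half of the left side. This proves (18).

Call level $j$ *active* at $z$ if $\theta_j<C_*(\bar G_j(z)+\delta)$. On an inactive level we have $G_j(z)\le\theta_j$. We also have $\tilde s_j(z)=0$, by (18) and the support of $\Phi_j$.

If no level $j\le k$ is active, then $\tilde f_k(z)=0$ and $|f(z)|\le CG_1(z)\le C\theta_1$. So (19) holds at $z$.

Otherwise let $i\le k$ be the last active level. Then $\tilde f_k(z)=\tilde f_i(z)$. By Lemma 7(a) and (21),
$$|f(z)-\tilde f_k(z)|\le|e_i(z)|+|v_i(z)|\le|e_i(z)|+C(\theta_i+\delta).$$
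If $i<k$, level $i+1$ is inactive, so $|e_i(z)|\le CG_{i+1}(z)\le C\theta_i$. Finally, since level $i$ is active, either $\theta_i<2C_*\delta$ or $z\in\Omega_i$. This proves (19). ∎

**Lemma 11** *There is $\gamma_0>0$, independent of $\eta_1$, with the following property. If (16) holds and*
$$
0\le\varepsilon_j\le\delta,\qquad\gamma_j>0,\qquad\gamma_j(\|f\|_\infty+\delta)\le\gamma_0\qquad\text{for all }j, \tag{22}
$$
*then Algorithm 1 satisfies (17), and*
$$
\|f-\tilde f_k\|_\infty\le C(\|f\|_\infty+\delta). \tag{23}
$$

**Proof** Take all $g_j=0$ in Theorem 10. By Lemma 9(a), (b) and (19), condition (17) implies (23), with $C$ independent of $k$.

Suppose that (17) holds on the levels below $j$. The data on level $j$ are then bounded by $C(\|f\|_\infty+\delta)$, and this is also true for $j=1$. By (10), the vector $a$ of Lemma 3 satisfies $\|a\|_{\ell_\infty}\le C\eta_j^n(\|f\|_\infty+\delta)$. Since $M_j\eta_j^n\le C$, a sufficiently small $\gamma_0$ ensures $2\gamma_jM_j\|a\|_{\ell_\infty}\le1$. Lemma 3 then gives (17) on level $j$. ∎

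We can now prove the main result.

**Theorem 12** *Let Assumption 5 hold, let $f\in\mathcal A_p^\beta$ and put $F=\|f\|_{\mathcal A_p^\beta}$. Run Algorithm 1 with the parameters (16) and (22). There is a constant $C$, independent of $f$, $k$, $\tau$ and $\delta$, such that the number of retained coefficients and the error satisfy*
$$
N\le C\big((F/\tau)^r+(\delta/\tau)^q\big), \tag{24}
$$
$$
\|f-\tilde f_k\|_q\le C\big(F^{r/q}\tau^{1-r/q}+Fh_k^{\beta_*}+\delta\big), \tag{25}
$$
$$
\|f-\tilde f_k\|_q\le C\big(F(1+N)^{-\beta/n}+Fh_k^{\beta_*}+\delta\big). \tag{26}
$$
*In the rounded version, $\tilde f_k$ can be recovered from the sites, the kernels, the thresholds and a string of $N_{\rm bit}$ bits. Both (24) and (26) hold with $N_{\rm bit}$ in place of $N$.*

**Proof** Choose the $g_j$ as in Lemma 9(c), so that $\|\bar G_j\|_p\le CF\eta_j^\beta$. Put
$$\mathcal N_1=(F/\tau)^r,\qquad\mathcal N_2=(\delta/\tau)^q,\qquad\mathcal N=\mathcal N_1+\mathcal N_2 .$$
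Since $\beta+n/q=n/r$,
$$
\|\bar G_j\|_p/\theta_j\le C(\mathcal N_1\eta_j^n)^{1/r},\qquad\delta/\theta_j=(\mathcal N_2\eta_j^n)^{1/q}. \tag{27}
$$
We will use the following fact. If $x_j=\Theta\eta_j^n$ and $\alpha_1,\alpha_2>0$, then $\sum_j\min\{x_j^{\alpha_1},x_j^{-\alpha_2}\}$ is bounded independently of $\Theta>0$, because $x_{j+1}\le x_j/2$.

*The error.* By Chebyshev's inequality and (27), $|\Omega_j|\le C\min\{1,(\mathcal N_1\eta_j^n)^{p/r}\}$. As $p>r$,
$$
\Big\|\max_j\theta_j\mathbf 1_{\Omega_j}\Big\|_q^q\le\tau^q\sum_j\eta_j^{-n}|\Omega_j|\le C\tau^q\mathcal N_1=CF^r\tau^{q-r}.
$$
Also $\min\{F,\theta_1\}\le CF^{r/q}\tau^{1-r/q}$. So (25) follows from (19) and Lemma 9(c).

*The number of coefficients.* If $\mathcal N=0$, the data and the output vanish. Otherwise put $x_j=\mathcal N\eta_j^n$, and put $\zeta_{jx}=|a_{jx}|/\tau_j>1$ for the retained coefficients.

If $\theta_j\ge2C_*\delta$, the term $C_*\delta$ in (18) can be absorbed into $\eta_j^{-n}|a_{jx}|$. If $\theta_j<2C_*\delta$, then $x_j\ge(2C_*)^{-q}$ by (27), and so $\delta/\theta_j\le x_j^{1/q}\le Cx_j^{1/r}$. In both cases
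$$\zeta_{jx}\le C\big(\bar G_j(z)/\theta_j+x_j^{1/r}\big),\qquad z\in B(x,\eta_j).$$
Raise this to a power $u\in\{r/2,p\}$, average over $B(x,\eta_j)$, and sum over the retained $x$. Each point of $\mathbb S$ lies in at most $C$ of these caps. By (27) and Hölder's inequality,
$$\sum_x\zeta_{jx}^u\le C\eta_j^{-n}x_j^{u/r}=C\mathcal Nx_j^{u/r-1}.$$
Since $\zeta_{jx}>1$, it follows that
$$
N_j\le\sum_x\zeta_{jx}^{r/2}\le C\mathcal N\min\{x_j^{p/r-1},x_j^{-1/2}\}. \tag{28}
$$
Summation over $j$ gives (24).

*The number of bits.* List all pairs $(j,x)$, level by level. For each retained coefficient, record its distance in the list from the preceding retained coefficient (or from the start), its sign, and the positive integer $|\tilde a_{jx}|/\tau_j\le2\zeta_{jx}$. Use the prefix code of Elias (1975), which spends at most $1+2\log_2i$ bits on an integer $i\ge1$.

By (28), the signs and moduli cost at most $C\sum_{j,x}\zeta_{jx}^{r/2}\le C\mathcal N$ bits. The distances recorded on level $j$ add up to at most $M_1+\dots+M_j\le C\mathcal N/x_j$. Fix $\epsilon\in(0,1)$ with $(p/r-1)(1-\epsilon)>\epsilon$. Since $1+2\log_2i\le Ci^\epsilon$, Hölder's inequality bounds their cost by $CN_j^{1-\epsilon}(\mathcal N/x_j)^\epsilon$. By (28), the sum over $j$ is at most $C\mathcal N$. Hence $N_{\rm bit}\le C\mathcal N$.

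*Proof of (26).* The first term in (25) equals $\tau\mathcal N_1^{1/q}$. If $\mathcal N_1\le\mathcal N_2$, this is at most $\delta$. If $\mathcal N_1>\mathcal N_2$ and $\mathcal N_1\ge1$, then $1+N\le C\mathcal N_1$, and
$$\tau\mathcal N_1^{1/q}=F\mathcal N_1^{-\beta/n}\le CF(1+N)^{-\beta/n}.$$
If $\mathcal N_2<\mathcal N_1<1$, then $N\le C$ and (26) follows from (23). The same argument applies to $N_{\rm bit}$. ∎

**Remark 13** Take $p=q=2$ and $f\in H^\beta$ with $n/2<\beta<2\sigma-n/2$. This range contains both the smooth case $\beta=\sigma$ and the rough case $\beta<\sigma$ of Zhong et al. (2019). With thresholds $\tau\eta_j^{n/2}$, Lemma 1 and (26) give
$$\|f-\tilde f_k\|_2\le C\|f\|_{H^\beta}\big((1+N)^{-\beta/n}+h_k^\beta\big)+C\delta .$$
No smallness of $f$, $\delta$ or $\tau$ is needed, and $\gamma_j$ may be the same on all levels. For bounded $\|f\|_\infty+\delta$, their rule $\gamma_j\le\nu^{-\sigma}h_j^n$ implies (22) once $h_1$ is small. The compression order $N^{-\beta/n}$ persists on the much larger spaces $B^\beta_{p,\infty}$ with $n/\beta<p<2$.

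## 6. Lower bounds and an example

### 6.1 Sharpness of the estimates

We use sums of bumps, with $\chi$ as in the proof of Lemma 6. Let $0<\ell\le1/2$ and $\ell\le D\le1$, and suppose that $H:=\ell^\beta D^{-n/p}\le1$. Let $\Gamma$ be a maximal $\ell$-separated subset of a cap $B(y_0,D/2)$, so that $\#\Gamma\asymp(D/\ell)^n$. Consider
$$
f=H\sum_{y\in\Gamma}\epsilon_y\,\chi\big((\cdot-y)/\ell\big),\qquad\epsilon_y\in\{-1,0,1\}. \tag{29}
$$

**Lemma 14** *The functions (29) satisfy $\|f\|_{\mathcal A_p^\beta}\lesssim1$. If $D=1$, they also satisfy $\|f\|_{H^\beta}\lesssim1$.*

**Proof** For $\ell\le\eta\le1$ we approximate $f$ by $0$, and $\|f^*_\eta\|_p\lesssim H\max\{D,\eta\}^{n/p}$. If $\eta\le D$, the right side is $\ell^\beta\le\eta^\beta$. On $[D,1]$, the function $H\eta^{n/p-\beta}$ is monotone and at most $1$ at both ends. So $\|f^*_\eta\|_p\lesssim\eta^\beta$ in both cases.

For $\eta<\ell$, let $g=\Lambda_{1/(2\eta)}f$ and fix an integer $m>\max\{\beta,n/p\}$. We use Jackson's theorem for $|x-y_0|\le2D$ and (3) elsewhere. This gives
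$$|f(x)-g(x)|\lesssim H(\eta/\ell)^m(1+|x-y_0|/D)^{-m}.$$
Hence $\|(f-g)^*_\eta\|_p\lesssim\ell^\beta(\eta/\ell)^m\le\eta^\beta$. The last claim follows from $\|f\|_{H^\beta}\le\ell^{-\beta}\|f\|_{\beta,\ell}$ and (6). ∎

**Theorem 15** *Let Assumption 5 hold, and let $\mathcal U$ be the unit ball of $\mathcal A_p^\beta$.*

*(a) Let $N\ge0$. Let $\Sigma$ be either the set of all linear combinations of at most $N$ functions $\Phi_j(\cdot,x)$ with $j\ge1$, $x\in X_j$, or any set of at most $2^{N+1}$ measurable functions. Then some $f\in\mathcal U$ satisfies $\inf_{g\in\Sigma}\|f-g\|_q\ge C^{-1}(1+N)^{-\beta/n}$.*

*(b) Let $\delta\le1$. Every method that uses only the noisy values on $X_1,\dots,X_k$ has worst-case $L_q$ error at least $C^{-1}(h_k^{\beta_*}+\delta)$ on $\mathcal U$.*

*(c) Let $\delta=\varepsilon_j=0$, $0<\gamma_j\le\gamma_0$ and $0<\tau\le1$, and use the thresholds (16). There is $f\in\mathcal U$ with $\|f\|_{H^\beta}\le1$ and $\|f\|_q\ge C^{-1}\tau^{1-r/q}$ such that Algorithm 1 returns $\tilde f_k=0$ for every $k$. It also returns $0$ for each multiple $\lambda f$ with $|\lambda|\le1$.*

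**Proof** In each part we use functions (29), multiplied at the end by a fixed small constant.

(a) We count sign patterns, as in Maiorov and Ratsaby (1999). Consider the first choice of $\Sigma$. Let $\epsilon_0>0$, and let $J\ge0$ be minimal with $(N+1)\eta_{J+1}^n\le\epsilon_0$. Let $V$ be the span of all basis functions on the levels $j\le J$. Then
$$d:=\dim V+N+1\le C_{\epsilon_0}(N+1).$$
Each $g\in\Sigma$ agrees with an element of $V$ outside a set of measure at most $K\epsilon_0$.

Take $D=1$ and $\ell\asymp d^{-1/n}$ such that $I=\#\Gamma\ge d$ satisfies $(eI/d)^de^{-I/8}\le1/2$. Choose independent uniform signs $\epsilon_y$ and independent uniform points $z_y\in B(y,\ell/4)$. For fixed points, the Sauer–Shelah lemma shows that $V$ produces at most $(eI/d)^d$ patterns $(\operatorname{sgn}v(z_y))_y$, where $\operatorname{sgn}0=1$. By Hoeffding's inequality, with probability at least $1/2$ the vector $(\epsilon_y)$ differs from each of these patterns in at least $I/4$ places.

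Hence there is one choice of signs such that, for every $v\in V$, the expected number of disagreements over the random points is at least $I/8$. For the corresponding $f$, the set where $|f-v|\ge\ell^\beta$ has measure at least $I|B(y,\ell/4)|/8\gtrsim1$. This lower bound does not depend on $\epsilon_0$. Choosing $\epsilon_0$ small, we get $\|f-g\|_q\gtrsim\ell^\beta$ for all $g\in\Sigma$.

For the second choice of $\Sigma$, put $d=N+1$. There are at most $2^d$ patterns, and the same argument applies.

(b) The sets $X_1,\dots,X_k$ contain $\lesssim h_k^{-n}$ points in total. By averaging over $y_0$, some cap $B(y_0,D)$ contains $\lesssim(D/h_k)^n$ of them. Let $\ell=\epsilon_1h_k$, with a sufficiently small fixed $\epsilon_1$. Then at least half of the bumps in (29) vanish at all these sites. Put $\epsilon_y=1$ for those bumps and $\epsilon_y=0$ for the others. We obtain
$$
f=0\ \text{ on }X_1\cup\dots\cup X_k,\qquad\|f\|_q\gtrsim HD^{n/q}. \tag{30}
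$$
For $D=\ell^{\min\{1,\beta p/n\}}$ we have $H\le1$ and $HD^{n/q}=\ell^{\beta_*}$. Zero data are compatible with $\pm f$ and with the constants $\pm\delta$. This proves (b).

(c) Use (30) with $D=1$ and with a level $J$ in place of $k$. Then $\|f\|_\infty\le h_J^\beta$ and $\|f\|_q\gtrsim h_J^\beta$. The corrections on the levels $j\le J$ vanish.

Let $j>J$, and suppose that nothing has been retained so far. By Lemma 11, $s_j=P_jf$. So (10) gives $|a_{jx}|\le C_1\eta_j^nh_J^\beta$. Choose $J$ minimal with $C_1h_J^\beta\le\theta_J$. Since $\theta_j\ge\theta_J$, all these coefficients are discarded, and by induction the output is zero. The same holds for smaller multiples of $f$. Minimality of $J$ and $\tau\le1$ give $h_J^{n/r}\ge\tau/C$. Therefore $h_J^\beta\ge C^{-1}\tau^{1-r/q}$. ∎

**Remark 16** Take $p=q=2$ and $\beta=\sigma$. By (25) and Theorem 15(c), the worst-case error on a ball of $H^\sigma$, for exact data and $k\to\infty$, has exact order $\tau^{2\sigma/(2\sigma+n)}$ as $\tau\to0$. Estimate (1) would give $O(\tau)$. All its hypotheses can be met by taking $\mu$, $\gamma_j$ and the radius of the ball small, so (1) fails for these thresholds. The discrepancy arises in inequality (15) of Zhong et al. (2019). There the norm of the sum of all discarded terms is bounded using only the number of supports that overlap at one point.

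### 6.2 A target with a jump

The second experiment of Zhong et al. (2019) uses a smooth function plus a multiple of the indicator of a cap on $\mathbb S^2$. This target is discontinuous, so their theorems do not cover it. Let $\partial$ be the boundary circle of the cap. By (3) and Jackson's theorem, $g=\Lambda_{1/(2\eta)}f$ satisfies, for $\eta\le1/2$ and every $m$,
$$|f(x)-g(x)|\le C_{f,m}\big(1+\operatorname{dist}(x,\partial)/\eta\big)^{-m}.$$
Hence $f\in\mathcal A_p^{1/p}$ for every $p$.

Take $q=2$, $1<p\le2$ and $\beta=1/p$. Then A4 holds and $\beta_*=1/2$. For $\mu\le\mu_0$, Theorem 12 gives
$$\|f-\tilde f_k\|_2\le C_f\big((1+N)^{-1/(2p)}+h_k^{1/2}\big)+C\delta .$$
For exact data and $\tau=h_k^{p/r}$, estimates (24) and (25) give accuracy $O(h_k^{1/2})$ with $O(h_k^{-p})$ coefficients, or bits in the rounded version. Here $p$ may be fixed arbitrarily close to $1$, whereas the uncompressed expansion has about $h_k^{-2}$ coefficients.

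## References

S. Avesani, A. Iske, M. Multerer and T. Wenzel. Greedy multiscale kernel algorithms. arXiv:2610.21615, 2026.

R. Beals. Characterization of pseudodifferential operators and applications. *Duke Math. J.*, 44:45–57, 1977.

A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*, 11:192–226, 2001.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

R. DeVore, B. Jawerth and V. Popov. Compression of wavelet decompositions. *Amer. J. Math.*, 114:737–785, 1992.

R. DeVore and A. Ron. Approximation using scattered shifts of a multivariate function. *Trans. Amer. Math. Soc.*, 362:6205–6229, 2010.

P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory*, 21:194–203, 1975.

M. S. Floater and A. Iske. Multistep scattered data interpolation using compactly supported radial basis functions. *J. Comput. Appl. Math.*, 73:65–78, 1996.

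T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.*, 259:203–219, 2010.

K. Ivanov and P. Petrushev. Nonlinear $n$-term approximation of harmonic functions from shifts of the Newtonian kernel. *Trans. Amer. Math. Soc.*, 373, 2020. arXiv:1808.08641.

S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7:461–476, 1990.

R. Kempf. Convergence of residual-driven adaptive kernel-based multilevel approximation. arXiv:2611.34530, 2026.

Q. T. Le Gia, F. J. Narcowich, J. D. Ward and H. Wendland. Continuous and discrete least-squares approximation by radial basis functions on spheres. *J. Approx. Theory*, 143:124–133, 2006.

Q. T. Le Gia, I. H. Sloan and H. Wendland. Multiscale analysis in Sobolev spaces on the sphere. *SIAM J. Numer. Anal.*, 48:2065–2090, 2010.

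Q. T. Le Gia, I. H. Sloan and H. Wendland. Multiscale approximation for functions in arbitrary Sobolev spaces by scaled radial basis functions on the unit sphere. *Appl. Comput. Harmon. Anal.*, 32:401–412, 2012.

Q. T. Le Gia and H. Wendland. Data compression on the sphere using multiscale radial basis function approximation. *Adv. Comput. Math.*, 40:923–943, 2014.

F. Lot and C. Rieger. Adaptive RBF-multiscale approximation on bounded domains. arXiv:2608.03424, 2026.

V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.*, 15:291–300, 1999.

F. J. Narcowich, P. Petrushev and J. D. Ward. Decomposition of Besov and Triebel–Lizorkin spaces on the sphere. *J. Funct. Anal.*, 238:530–564, 2006.

R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 68:201–216, 1999.

B. Sendov and V. A. Popov. *The Averaged Moduli of Smoothness*. Wiley, 1988.

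H. Wendland. Multiscale analysis in Sobolev spaces on bounded domains. *Numer. Math.*, 116:493–517, 2010.

B. Xu, S. Lu and M. Zhong. Multiscale support vector regression method in Sobolev spaces on bounded domains. *Appl. Anal.*, 94, 2015.

M. Zhong, Q. T. Le Gia and W. Wang. A multiscale support vector regression method on spheres with data compression. *Appl. Anal.*, 2019. All statements and numbers quoted here refer to the manuscript version.
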